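\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\title{\textbf{Minimax Optimization against Any Efficient Adversary\\ Is Exponentially Rough}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One approach to nonconvex-nonconcave minimax optimization $\min_x\max_y f(x,y)$ replaces the intractable inner maximum by the output of an algorithm $\cA$, and minimizes $g(x)=\E f(x,\cA(x))$. Its guarantees depend on the smoothness of $g$, and the known dimension-free bounds on that smoothness are exponential in the number of ascent steps. We prove that no choice of algorithm avoids an exponential loss. Let $f$ and its first three derivatives be bounded by $1$. Let $\cA$ be any randomized algorithm that makes at most $2^{\epsilon^{-c}}$ queries and ascends to an $\epsilon$-stationary point of $f(x,\cdot)$, where $c>0$ is an absolute constant. Then for some $f$, the expected payoff $g$ changes by an absolute constant between two points at distance $2^{-\epsilon^{-c}}$. In fact $g$ can be forced to follow any prescribed pattern of exponentially many high and low values along a unit segment, while the true maximum is nearly constant. We also determine the optimal dependence on the dimension $d$. At inverse polylogarithmic accuracy, the best Lipschitz constant of $g$ attainable with polynomially many queries is $\widetilde\Theta(\sqrt d)$, and the best weak convexity constant is $\widetilde\Theta(d)$. As a consequence, no efficient method for smooth nonconvex optimization has a dimension-free polynomial reproducibility guarantee, even for its final objective value.
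\end{abstract}

\section{Introduction}

We study the zero-sum game $\min_x\max_y f(x,y)$ for a smooth payoff $f$ that has no convexity in $x$ and no concavity in $y$. Generative adversarial networks~\cite{goodfellow} and adversarial training~\cite{madry} are the standard examples.

If the max-player could maximize exactly, the min-player would have an easy task. The function $\Phi(x)=\max_y f(x,y)$ is Lipschitz and weakly convex with the constants of $f$, so subgradient descent finds an approximate stationary point of $\Phi$ at a dimension-free polynomial rate~\cite{davis,jin}. But nonconcave maximization is intractable. Asking only for a first-order equilibrium does not help, since over a hypercube that problem is PPAD-hard~\cite{bc} and needs exponentially many queries~\cite{bcch}.

Fiez, Jin, Netrapalli and Ratliff~\cite{fiez} proposed to model the max-player by the algorithm $\cA$ that it actually runs. The min-player then minimizes the \emph{surrogate}
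\begin{equation}\label{eq:g}
g(x)=\E\, f(x,\cA(x)),
\end{equation}
where the expectation is over the randomness of $\cA$. When $\cA$ depends smoothly on $x$, the surrogate is Lipschitz and weakly convex, and stochastic subgradient descent converges in time polynomial in these two constants. For $T$ steps of gradient ascent, however, their bounds on both constants are $2^{O(T)}$. They remark that this appears unavoidable for the methods they analyze and for other popular ones. That leaves open whether a better adversary exists. An algorithm may add noise, regularize, average over restarts, use higher derivatives, or choose carefully among the many approximate stationary points. Moreover, only its expected payoff has to be regular. \emph{Is there any efficient adversary that achieves what gradient ascent guarantees and whose surrogate is polynomially regular, as $\Phi$ is?}

\textbf{This work} shows that there is none. We construct one distribution over smooth games, with two exponentially close strategies $x_0$ and $x_1$, that defeats all efficient algorithms. At $x_0$, no efficient algorithm finds any $y$ with a high payoff. At $x_1$, every approximate stationary point to which an efficient algorithm ascends has a high payoff. So an adversary can neither raise its payoff at $x_0$ nor hold back at $x_1$, and its surrogate must jump. The exact maximum is $1$-Lipschitz, so the jump is caused by the computational budget.

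Our second result is that the lower bound has the optimal dependence on the dimension. Randomly perturbing $x$ makes any adversary polynomially regular at a dimension-dependent cost, and we show that no efficient method improves on this by more than polylogarithmic factors. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Adversary & Queries & Lipschitz constant of $g$ & Weak convexity of $g$\\
\midrule
Exact maximization & unbounded & $\le1$ & $\le1$\\
Gradient ascent~\cite{fiez} & $O(\epsilon^{-2})$ & $2^{O(\epsilon^{-2})}$ & $2^{O(\epsilon^{-2})}$\\
Ascent at a perturbed $x$ & $O(\epsilon^{-2})$ & $O(\sqrt d/\epsilon)$ & $O(d/\epsilon^2)$\\
\textbf{Any} (Theorem~\ref{thm:rough}) & $\le 2^m$ & $\Omega(\min\{2^m,\sqrt{d/m}\})$ & $\Omega(\min\{4^m,d/m\})$\\
\bottomrule
\end{tabular}
\caption{Worst-case regularity for adversaries that ascend to $\epsilon$-stationary points, with $x\in\R^d$. The last row holds whenever $m\ge C$, $d\ge Cm$ and $\epsilon\le m^{-C}$, for an absolute constant $C$.}
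\label{tab}
\end{table}

Finally, the result applies to ordinary nonconvex optimization. For every efficient method that finds stationary points, there are two exponentially close smooth objectives on which its final values differ by a constant.

\section{Related Work}

\textbf{Nonconvex-Nonconcave Zero-Sum Games.}
Hardness of first-order equilibria was proved for joint constraints by Daskalakis, Skoulakis and Zampetakis~\cite{dsz}. For product constraints it was proved by Bernasconi and Castiglioni~\cite{bc} and by Bernasconi, Castiglioni, Celli and Hollender~\cite{bcch}. Computationally restricted max-players were introduced to get around such obstacles~\cite{metz,mangoubi,fiez}. These hardness results do not address the surrogate~\eqref{eq:g}, whose stationary points need not be equilibria. The closest work to ours is~\cite{fiez}, which gives upper bounds for particular adversaries.

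\textbf{Stability and Reproducibility.}
Perturbation bounds for gradient methods underlie stability analyses of generalization~\cite{hardt}. Attia and Koren~\cite{attia} proved that one specific algorithm, Nesterov's method, is exponentially unstable. Ahn et al.~\cite{ahn} and Zhang et al.~\cite{zhang} obtained dimension-free polynomial reproducibility guarantees for convex and convex-concave problems, and the latter leave the nonconvex case to future work. Overlap gap arguments~\cite{gamarnik} show that stable algorithms cannot reach near-optimal values in certain random landscapes. Here the task is only first-order stationarity, which gradient ascent solves, and the conclusion concerns the expected value as well as the output.

\textbf{Oracle Lower Bounds and Smoothing.}
Kornowski and Shamir~\cite{ks} showed that efficiently smoothing a nonsmooth Lipschitz function costs a factor $\widetilde\Omega(\sqrt d)$, for translation-invariant smoothers with bounded query radius. In their setting the roughness is present in the input. Our input is smooth with unit constants, and the algorithm is not asked to approximate any prescribed function.

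\textbf{Ideas Used in the Proof.}
We hide a staircase along a random direction, as in~\cite{ks}. Our embedding of the torus uses Fourier features~\cite{rahimi} and a random projection of a manifold~\cite{baraniuk}. We rely on the query complexity of Brouwer fixed points~\cite{hpv,babichenko}. Lemma~\ref{lem:hide} is an unconstrained variant of the theorem of~\cite{bcch}. Its key device, a sweep of quadratic coefficients that cancels an unknown feedback term, is due to~\cite{bc}. Making each stationary point solve either a local search problem or a fixed point problem is in the spirit of~\cite{fghs}.

\section{Preliminaries}\label{sec:prelims}

We use Euclidean norms for vectors and operator norms for derivatives. We work with the function class of~\cite{fiez}, with all four constants equal to one.

\begin{assumption}\label{ass}
The function $f:\R^{d_1}\times\R^{d_2}\to\R$ satisfies $|f|\le1$, and each of $f$, $\nabla f$ and $\nabla^2f$ is $1$-Lipschitz.
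\end{assumption}

\begin{definition}[Adversary]
A \emph{$q$-query adversary} $\cA$ is a measurable randomized algorithm that receives $x$, makes at most $q$ adaptive queries, and outputs $\cA(x)\in\R^{d_2}$. A query is a pair $(x',y)$ with $\norm{x'-x}\le1$. It returns the value of $f$ and all derivatives of $f$ that exist at that point. The adversary \emph{visits} $y$ if it queries $(x,y)$ or outputs $y$.
\end{definition}

Computation between queries is free, and no continuity is assumed. The usual methods query only with $x'=x$. The extra freedom admits adversaries that perturb $x$.

A constant adversary has a smooth surrogate, so some performance requirement is needed. We ask for what gradient ascent guarantees.

\begin{definition}[Competence]
A point $y$ is an \emph{$\epsilon$-response} to $x$ if
\[
\norm{\nabla_yf(x,y)}\le\epsilon\qquad\text{and}\qquad f(x,y)\ge f(x,0)-\epsilon .
\]
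An adversary is \emph{$\epsilon$-competent} if for every $f$ satisfying Assumption~\ref{ass} and every $x$, with probability at least $3/4$ it visits an $\epsilon$-response $y$ with $f(x,\cA(x))\ge f(x,y)$.
\end{definition}

This covers methods that return an approximate stationary point no worse than the origin, and the last iterate of gradient ascent. It also covers the best-of-$k$ toolkits of~\cite{fiez} as soon as one member is competent.

\begin{definition}
A function $g$ is \emph{$\ell$-weakly convex} if for each $x$ there is a vector $u$ such that $g(x')\ge g(x)+\iprod{u}{x'-x}-\frac\ell2\norm{x'-x}^2$ for all $x'$.
\end{definition}

We use two published results. The first is Babichenko's randomized version of the lower bound of Hirsch, Papadimitriou and Vavasis, in its distributional form.

\begin{fact}[\cite{babichenko}]\label{fact:brouwer}
There are absolute constants $\lambda,\epsilon_0,c_0>0$ such that for every large $k$ there is a distribution over maps $\Gamma:[0,1]^k\to[0,1]^k$, each $\lambda$-Lipschitz in $\norm{\cdot}_\infty$, with the following property. An algorithm that evaluates $\Gamma$ at most $2^{c_0k}$ times finds $u$ with $\norm{\Gamma(u)-u}_\infty\le\epsilon_0$ with probability at most $2^{-c_0k}$.
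\end{fact}

\begin{fact}[{\cite[Theorem 9.1.1]{vershynin}}]\label{fact:dev}
Let $S$ be a bounded subset of a Euclidean space and let $\xi$ be a standard Gaussian vector in that space. If $W$ has $d'$ rows and independent $\mathcal N(0,1/d')$ entries, then
\[
\E\sup_{s\in S}\big|\norm{Ws}-\norm s\big|=O\Big(\E\sup_{s\in S}|\iprod\xi s|\big/\sqrt{d'}\Big).
\]
\end{fact}

\section{Main Results}\label{sec:results}

Section~\ref{sec:dist} gives a distribution over games on which all efficient competent adversaries behave alike. Section~\ref{sec:rough} derives the lower bounds on regularity, and Section~\ref{sec:upper} gives the corresponding upper bounds. The proofs are in Appendix~\ref{app:main}.

\subsection{A game that is hard for all adversaries}\label{sec:dist}

\begin{theorem}\label{thm:main}
There are absolute constants $C\ge1$ and $\Delta>0$ with the following property. Take an integer $m\ge C$, a power of two $K<2^m$, integers $1\le N\le K$ and $d\ge CmK^2$, and any bits $b_0,\dots,b_N$. Then there are $d_2\le m^Cd\log d$ and a distribution over triples $(f,x_0,e)$, where $f:\R^d\times\R^{d_2}\to\R$ satisfies Assumption~\ref{ass}, $x_0\sim\mathcal N(0,(150N)^2I/d)$, and $e$ is a unit vector. For all $x$ and $y$,
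\begin{equation}\label{eq:range}
-\Delta\le f(x,y)\le1.02\Delta,\qquad f(x,0)\ge-0.01\Delta,\qquad \sup_{y'}f(x,y')\ge0.99\Delta .
\end{equation}
Put $x_j=x_0+je/K$. For each $j\in\{0,\dots,N\}$ and each $2^m$-query adversary run on input $x_j$, the following holds with probability at least $1-4^{-m}$ over the triple and the run.
\begin{enumerate}
\item[(a)] If $b_j=0$, every visited point $y$ has $f(x_j,y)\le0.01\Delta$.
\item[(b)] If $b_j=1$, every visited $m^{-C}$-response $y$ has $f(x_j,y)\ge0.89\Delta$.
\end{enumerate}
\end{theorem}

The distribution does not depend on the adversary. The adversary may know the distribution, the bits and the index $j$.

\subsection{Roughness of the surrogate}\label{sec:rough}

\begin{theorem}\label{thm:rough}
Let $C,\Delta$ be as above, let $m\ge C$ be an integer, and let $\cA$ be a $2^m$-query adversary that is $\epsilon$-competent for some $\epsilon\le m^{-C}$.
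\begin{enumerate}
\item[(a)] For any $K,N,d$ and bits as in Theorem~\ref{thm:main}, there is a single triple $(f,x_0,e)$ as in that theorem, with $\norm{x_0}\le300N$, such that for all $j$,
\[
g(x_j)\le0.03\Delta\ \text{ if } b_j=0,\qquad g(x_j)\ge0.39\Delta\ \text{ if } b_j=1 .
\]
\item[(b)] Let $d\ge Cm$ and $\Lambda=\min\{2^m,\sqrt{d/m}\}$. There is an $f$ satisfying Assumption~\ref{ass}, with $d_1=d$ and $d_2\le m^Cd\log d$, for which $g$ is neither $c\Lambda$-Lipschitz nor $c\Lambda^2$-weakly convex. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

With $m=\lfloor\epsilon^{-1/C}\rfloor$ and $d$ large, both constants are $2^{\epsilon^{-\Omega(1)}}$. If $\cA$ is $G'$-Lipschitz in $x$ for every random seed, as assumed in~\cite{fiez}, then $g$ is $(1+G')$-Lipschitz. So $G'$ is exponentially large as well.

\begin{corollary}[Nonconvex optimization is not reproducible]\label{cor}
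Let $m,d,\Lambda$ be as in Theorem~\ref{thm:rough}(b). Consider any $2^m$-query algorithm for maximizing functions of $y$ alone that, under Assumption~\ref{ass}, outputs an $m^{-C}$-response with probability at least $3/4$. There are two such functions, in dimension at most $m^Cd\log d$, whose values, gradients and Hessians differ by $O(1/\Lambda)$ everywhere, with the following property. Under any coupling of the two runs, the final objective values differ by at least $0.88\Delta$ with probability at least $0.74$.
\end{corollary}

By contrast, on smooth convex problems gradient descent reaches accuracy $\epsilon$ while gradient errors of size $\delta$ move its output by only $O(\delta/\epsilon)$, in every dimension~\cite{ahn}.

\subsection{Upper bounds and the optimal dependence on dimension}\label{sec:upper}

Part (a) below follows from~\cite{fiez}. Part (b) is the standard randomized smoothing argument~\cite{duchi,nesterov}. We record them to show that both terms in $\Lambda$ are needed.

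\begin{proposition}\label{prop:upper}
Let $f$ satisfy Assumption~\ref{ass} with $d_1=d$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Gradient ascent from $0$ with $\lceil4/\epsilon^2\rceil$ steps of size $1$ is $\epsilon$-competent. Its surrogate is Lipschitz and gradient Lipschitz with constants $2^{O(\epsilon^{-2})}$.
\item[(b)] There is a random vector $\xi$ with $\norm\xi\le\epsilon/3$ such that the following holds for every adversary $\cB$ that queries only with $x'$ equal to its input. The surrogate of $\cA(x)=\cB(x+\xi)$ is $O(\sqrt d/\epsilon)$-Lipschitz and $O(d/\epsilon^2)$-gradient Lipschitz. If $\cB$ outputs an $\epsilon/3$-response with probability at least $3/4$, then $\cA$ is $\epsilon$-competent.
\end{enumerate}
\end{proposition}

Take $\cB$ to be gradient ascent stopped at its first small gradient, and take $m=\lceil\log_2^2d\rceil$ in Theorem~\ref{thm:rough}. Since an $\ell$-gradient Lipschitz function is $\ell$-weakly convex, we obtain the following.

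\begin{corollary}
Fix a sufficiently large constant $a$ and let $\epsilon=(\log d)^{-a}$. Among $\epsilon$-competent adversaries with $\mathrm{poly}(d)$ queries, the best worst-case Lipschitz constant of $g$ is $\widetilde\Theta(\sqrt d)$ and the best worst-case weak convexity constant is $\widetilde\Theta(d)$. The lower bounds hold with $d_2=\widetilde O(d)$.
\end{corollary}

\paragraph{Remarks on the Scope of the Results.}
First, the exponential bound needs exponentially large dimension, and Proposition~\ref{prop:upper}(b) shows that it must. Second, the condition $f(x,y)\ge f(x,0)-\epsilon$ serves only to exclude a distant flat region, which appears when we truncate $f$ from below. If $f$ need only be bounded above, the same proof gives Theorem~\ref{thm:main}(b) for every visited point with a small gradient. Third, these are worst-case bounds on the regularity of $g$ in the oracle model. They are not query lower bounds for the min-player under every possible solution concept.

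\section{Construction of the Hard Games}\label{sec:construction}

The game forces the max-player to compute an approximate orbit of the doubling map started at $x$. This magnifies a displacement of $x$ by the factor $K$ in all $d$ directions at once. The max-player may insert errors along the orbit, but their Euclidean norm is bounded, so they are nearly orthogonal to a hidden direction $e$. The end of the orbit therefore records the position of $x$ along $e$ to precision $1/K$. Depending on that position, the game either pushes the max-player toward a hidden reward or reveals nothing about it.

There are two difficulties. An orbit that grows by the factor $K$ has to fit into a region of small diameter, which Lemma~\ref{lem:torus} achieves. More seriously, a long orbit changes so fast with its starting point that a penalty for the wrong starting point has an exponentially small slope along the set of orbits. A simple penalty function therefore has many unwanted approximate stationary points. Lemma~\ref{lem:chain} arranges that all unwanted points are strict saddles. Lemmas~\ref{lem:hide} and~\ref{lem:surgery} then make it exponentially hard to sit at such a saddle in many copies at once. The proofs are in Appendix~\ref{app:construction}.

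\paragraph{Conventions.}
Fix a $C^\infty$ nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. In any dimension let $\varrho(u)=\sqrt{1+\norm u^2}-1$. This function is $1$-Lipschitz, and its derivatives of each positive order are bounded independently of the dimension. It satisfies $\norm u-1\le\varrho(u)\le\norm u$ and $\nabla^2\varrho\preceq I$, and
\begin{equation}\label{eq:rho}
\norm{\nabla\varrho(u)}\le\tfrac12\quad\Longrightarrow\quad\norm u\le2\norm{\nabla\varrho(u)} .
\end{equation}

Call a $C^\infty$ map \emph{tame} if for each $k\ge1$ its $k$-th derivative is everywhere bounded by $m^{C_k}$, where $C_k$ depends only on $k$. In particular, the bound does not depend on $d$. Call it \emph{bounded tame} if this also holds for $k=0$. By the chain and product rules, tameness is preserved by composition and by summing or concatenating $m^{O(1)}$ maps. Partial derivatives of tame maps are bounded tame. So are products of two bounded tame functions, and products of $m^{O(1)}$ tame functions with values in $[0,1]$.

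\paragraph{Folding the doubling map.}
Let $\T^d=(\R/2\pi\mathbb Z)^d$, with flat distance $|u-u'|$.

\begin{lemma}\label{lem:torus}
There are absolute constants $\kappa\in(0,1)$ and $C_0,C_1,\ldots\ge1$ such that for every $d\ge2$ there are $d'=O(d\log d)$ and $C^\infty$ maps
\[
\Psi:\T^d\to\R^{d'},\qquad\psi:\R^{d'}\to\R^{d'},\qquad\Pi:U\to\T^d,
\]
where $U=\{w:\mathrm{dist}(w,\Psi(\T^d))<3\kappa\}$, with the following properties.
\begin{enumerate}
\item[(a)] Their $k$-th derivatives are bounded by $C_k$ for $k\ge1$. Also $\norm\Psi,\norm\psi\le C_0$, and $\psi(w)=0$ when $\norm w\ge C_0$.
\item[(b)] If $\norm{w-\Psi(u)}\le\kappa$, then $|\Pi(w)-u|\le1$ and $\psi(w)=\Psi(2\Pi(w))$.
\end{enumerate}
\end{lemma}

Write $K=2^{T-1}$, so that $1\le T\le m$. For a \emph{chain} $w=(w_1,\dots,w_T)\in(\R^{d'})^T$, define
\[
r_1=w_1-\Psi(x),\qquad r_t=w_t-\psi(w_{t-1})\quad(2\le t\le T),\qquad V(x,w)=\sum_{t=1}^T\varrho(r_t).
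\]
Let $\tau=(\sqrt{1+\kappa^2}-1)/2$. If $V\le2\tau$, then every $\norm{r_t}\le\kappa$. Induction with Lemma~\ref{lem:torus}(b) then gives $w_t\in U$, $|\Pi(w_1)-x|\le1$ and $|\Pi(w_t)-2\Pi(w_{t-1})|\le1$. Summing the errors,
\begin{equation}\label{eq:orbit}
V(x,w)\le2\tau\quad\Longrightarrow\quad w_T\in U\ \text{ and }\ |\Pi(w_T)-Kx|\le2K .
\end{equation}
We call the chain \emph{complete} if $V(x,w)\le\tau$.

\paragraph{A potential for chains.}
We add one scalar variable $s$. It gives a fixed direction of positive curvature at every unwanted stationary point.

\begin{lemma}\label{lem:chain}
There are a tame function $h(x,w,s)$ and a number $\gamma\in[m^{-O(1)},1/2]$ with the following properties.
\begin{enumerate}
\item[(a)] $h\le O(m)$ everywhere. Also $h\ge-O(m)$ at $(w,s)=0$ and wherever $\norm{\nabla_{w,s}h}\le\gamma$.
\item[(b)] If $\norm{\nabla_{w,s}h}\le\gamma$, then $w$ is complete or $\partial_s^2h>2$.
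\end{enumerate}
\end{lemma}

\paragraph{Hiding the saddles.}
A bounded perturbation cannot remove the critical point of a standard saddle, but it can make it hard to find.

\begin{lemma}\label{lem:hide}
There are an absolute constant $\theta\in(0,1)$, an integer $n=m^{O(1)}$, and a random function $Q:\R^n\times\R^n\to\R$, bounded tame with deterministic bounds, such that the following holds for large $m$. Let
\[
G(p,q)=\tfrac12\norm p^2-\tfrac12\norm q^2+Q(p,q).
\]
Consider any algorithm that makes at most $2^m+1$ queries, each returning the value and all derivatives of $Q$ at a point. The probability that it queries a point with $\norm{\nabla G}\le\theta$ is at most $8^{-m}$.
\end{lemma}

Take $n$ chains and an extra vector $a\in\R^n$, and write $\bw=(w^1,s^1,\dots,w^n,s^n,a)$. Let $h_i=h(x,w^i,s^i)$ and $c_i=\partial_{s^i}^2h_i$. Fix a $C^\infty$ function $\varsigma:\R\to\R$, bounded together with each derivative, with $\varsigma(c)=c^{-1/2}$ for $c\ge1$. Define
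\begin{gather}
H=\sum_{i=1}^nh_i-\varrho(a),\qquad
\zeta=\big(\varsigma(c_1)\partial_{s^1}h_1,\ \dots,\ \varsigma(c_n)\partial_{s^n}h_n,\ a\big)\in\R^{2n},\notag\\
H_Q=H+\delta^2\,Q(\zeta/\delta)\prod_{i=1}^n\chi(c_i-1).\label{eq:HQ}
\end{gather}
Where all $n$ chains sit at saddles, $H$ looks like a standard saddle in the coordinates $\zeta$. Formula~\eqref{eq:HQ} replaces that saddle by a small copy of $G$.

\begin{lemma}\label{lem:surgery}
There are $\delta,\gamma_0\in[m^{-O(1)},1]$ such that $H_Q$ is tame and the following hold.
\begin{enumerate}
\item[(a)] $H_Q\le m^{O(1)}$ everywhere. Also $H_Q\ge-m^{O(1)}$ at $\bw=0$ and wherever $\norm{\nabla_\bw H_Q}\le\gamma_0$.
\item[(b)] If $\norm{\nabla_\bw H_Q}\le\gamma_0$, then some chain $w^i$ is complete or $\norm{\nabla G(\zeta/\delta)}\le\theta$.
\end{enumerate}
\end{lemma}

\paragraph{Reading the hidden coordinate.}
Let $R=150N$. Draw independently the function $Q$, a point $x_0\sim\mathcal N(0,R^2I/d)$, uniform signs $\sigma\in\{\pm1\}^d$, and a uniform unit vector $v\in\R^d$. Set $e=\sigma/\sqrt d$. Define $Z:\T^d\to\mathbb C$ and rays $\mathcal R_0,\dots,\mathcal R_N\subset\mathbb C$ by
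\[
Z(u)=\frac1{\sqrt d}\sum_{l=1}^d\exp\big(\ii\,\sigma_l(u_l-Kx_{0,l})\big),\qquad
\mathcal R_j=\big\{t\exp(\ii j/\sqrt d):t\ge\sqrt d/2\big\}.
\]
Every derivative of $Z$ of positive order has norm at most $1$. Since $N\le\sqrt d$, the rays are at mutual distance at least $\sqrt d\sin(1/(2\sqrt d))>1/3$. Take the indicator of the $1/6$-neighborhood of $\bigcup_{b_j=1}\mathcal R_j$ and mollify it at radius $1/24$. This gives a function $\phi:\mathbb C\to[0,1]$, with absolute derivative bounds, that equals $b_j$ within distance $1/8$ of $\mathcal R_j$. The \emph{trigger} is
\[
S(x,\bw)=\sum_{i=1}^n\chi\big(2-V(x,w^i)/\tau\big)\,\phi\big(Z(\Pi(w^i_T))\big),
\]
where a term is zero when $V(x,w^i)\ge2\tau$. By~\eqref{eq:orbit}, $S$ is well defined and bounded tame.

\paragraph{The game.}
The max-player chooses $y=(\bw,z)$ with $z\in\R^d$. Thus $d_2=n(Td'+2)+d\le m^{O(1)}d\log d$. Let $A=m^{O(1)}$ be at least $1$, and let it dominate the bounds in Lemma~\ref{lem:surgery}(a), the function $S$, and the first three derivatives of $H_Q$ and $S$. Put $\alpha=1/(100A)$ and $\alpha'=\alpha\gamma_0/(2A)$, and define
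\begin{equation}\label{eq:F}
F(x,y)=\alpha H_Q(x,\bw)+\underbrace{\alpha'S(x,\bw)\exp(-\norm{z-v}^2)}_{\text{push}}
+\underbrace{\chi(1-2\norm{z-v}^2)}_{\text{reward}}-\underbrace{\chi(\norm z^2-4)\varrho(z)}_{\text{wall}} .
\end{equation}
Fix a $C^\infty$ nondecreasing $\Theta$ with $\Theta(t)=t$ for $t\ge-1/2$ and $\Theta(t)=-1$ for $t\le-2$. The payoff is
\[
f=\Delta\cdot\Theta(F).
\]
We have $F\le1.02$, and the first three derivatives of $F$ are bounded by an absolute constant. Hence $f$ satisfies Assumption~\ref{ass} for a small absolute constant $\Delta$.

\section{Conclusion}

Replacing the inner maximum by an efficient algorithm destroys the dimension-free polynomial regularity of the minimax objective. This holds for every algorithm that ascends to approximate stationary points, and random perturbation of $x$ is the best possible remedy in terms of the dimension. We have not optimized the exponent in $2^{\epsilon^{-\Omega(1)}}$, and it remains open whether the bound $2^{O(\epsilon^{-2})}$ of gradient ascent is optimal. It is also open whether the lower bound survives queries at arbitrary distance from $x$, and which properties of practical models rule out this behavior.

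\begin{thebibliography}{99}\small
\bibitem{ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. \emph{NeurIPS}, 2022.
\bibitem{attia} A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{babichenko} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63(4), 2016.
\bibitem{baraniuk} R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. \emph{Foundations of Computational Mathematics}, 9, 2009.
\bibitem{bc} M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{dsz} C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. \emph{STOC}, 2021.
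\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.
\bibitem{duchi} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22(2), 2012.
\bibitem{fghs} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{STOC}, 2021.
\bibitem{fiez} T. Fiez, C. Jin, P. Netrapalli, and L. J. Ratliff. Minimax optimization with smooth algorithmic adversaries. arXiv:2106.01488, 2021.
\bibitem{gamarnik} D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. \emph{PNAS}, 118(41), 2021.
\bibitem{goodfellow} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem{hardt} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
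\bibitem{hpv} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4), 1989.
\bibitem{jin} C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? \emph{ICML}, 2020.
\bibitem{ks} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{mangoubi} O. Mangoubi and N. K. Vishnoi. Greedy adversarial equilibrium: An efficient alternative to nonconvex-nonconcave min-max optimization. \emph{STOC}, 2021.
\bibitem{metz} L. Metz, B. Poole, D. Pfau, and J. Sohl-Dickstein. Unrolled generative adversarial networks. \emph{ICLR}, 2017.
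\bibitem{nesterov} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.
\bibitem{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zhang} L. Zhang, J. Yang, A. Karbasi, and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Results in Section~\ref{sec:results}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the game of Section~\ref{sec:construction}. The bounds~\eqref{eq:range} follow from $F\le1.02$, $\Theta\ge-1$, $F(x,0)\ge-0.01$ and $F(x,(0,v))\ge0.99$. Fix $j$ and an adversary. Count its output $y$ as one more query $(x_j,y)$, so that there are at most $2^m+1$ queries.

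\textbf{Step 1: an idealized game.}
Let $F^{(j)}$ be obtained from $F$ by replacing $\phi$ with the constant $b_j$ and, if $b_j=0$, also deleting the reward term. Then $F^{(j)}$ does not depend on $(x_0,\sigma)$. If $b_j=0$, it does not depend on $v$ either. Run the adversary with input $x_j$ on $\Delta\Theta(F^{(j)})$. We show that, with high probability, $F=F^{(j)}$ in a neighborhood of every query of this run.

Condition on $x_j$, $Q$, $v$ and the adversary's seed. This fixes all the queries. Since $x_{j,l}=x_{0,l}+j\sigma_l/(K\sqrt d)$, the signs $\sigma_l$ remain independent, with conditional means
\[
\mu_l=\tanh\Big(\frac{j\sqrt d}{KR^2}\,x_{j,l}\Big).
\]
Assume $\norm{x_j}\le3R$. This fails with probability at most $\Pr[\norm{x_0}>2R]\le\exp(-d/2)$.

Consider a query $(x',y)$ and a chain $w^i$ in it. If $V(x',w^i)>2\tau$, this chain contributes zero to both triggers near the query. Otherwise,~\eqref{eq:orbit} and $\norm{x'-x_j}\le1$ give $\Pi(w_T^i)=Kx_j+\xi$ in $\T^d$, for a vector $\xi$ with $\norm\xi\le3K$ that is fixed by the conditioning. Since $K(x_j-x_0)=j\sigma/\sqrt d$,
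\[
Z(\Pi(w^i_T))=\exp(\ii j/\sqrt d)\Big(\frac1{\sqrt d}\sum_l\cos\xi_l+\ii\,Y\Big),\qquad Y=\frac1{\sqrt d}\sum_l\sigma_l\sin\xi_l .
\]
We have $\sum_l\cos\xi_l\ge d-\norm\xi^2/2\ge d/2$. So this point is within distance $|Y|$ of $\mathcal R_j$. By Cauchy--Schwarz, the conditional mean of $Y$ has absolute value at most
\[
\frac1{\sqrt d}\sum_l|\mu_l||\xi_l|\le\frac{j}{KR^2}\norm{x_j}\norm\xi\le\frac{9N}R<\frac1{16}.
\]
Hoeffding's inequality now gives
\[
\Pr\big[|Y|\ge\tfrac18\big]\le2\exp\Big(-\frac d{4608K^2}\Big).
\]
When $|Y|<1/8$, the factor $\phi(Z(\Pi(w_T^i)))$ equals $b_j$ in a neighborhood of the query.

If $b_j=0$ we must also control the reward. Drop the conditioning. In this case the queries are independent of $v$. For fixed $z$, the event $\norm{z-v}^2\le1/2$ forces $z\ne0$ and $\iprod{v}{z/\norm z}\ge1/\sqrt2$. This spherical cap has probability at most $\exp(-d/4)$. Outside it, the reward vanishes near $z$.

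By a union bound, $F=F^{(j)}$ near every query except with probability
\[
\exp(-d/2)+(2^m+1)\Big(2n\exp\big(-d/(4608K^2)\big)+\exp(-d/4)\Big)\le8^{-m},
\]
provided $C$ is large. On this event, induction over the queries shows that the real run with the same seed coincides with the idealized run.

\textbf{Step 2: the case $b_j=0$.}
Here $F^{(j)}\le\alpha H_Q\le0.01$ everywhere. This proves (a).

\textbf{Step 3: the case $b_j=1$.}
The map $\zeta$ does not depend on $Q$, and $(x_0,\sigma,v)$ is independent of $Q$. So the real run can be simulated with one query to $Q$, at the point $\zeta/\delta$, for each query to $f$. By Lemma~\ref{lem:hide}, except with probability $8^{-m}$, no query has $\norm{\nabla G(\zeta/\delta)}\le\theta$. Assume this and the event of Step 1. The total failure probability is at most $2\cdot8^{-m}\le4^{-m}$.

Let $y=(\bw,z)$ be a visited $m^{-C}$-response. Then $f(x_j,y)\ge-0.01\Delta-m^{-C}>-\Delta/2$. Hence $f=\Delta F$ near $(x_j,y)$, and $\norm{\nabla_yF}\le\epsilon':=m^{-C}/\Delta$. For large $C$ we have $\epsilon'\le\alpha\gamma_0/2$, so
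\[
\alpha\norm{\nabla_\bw H_Q}\le\epsilon'+\alpha'A\le\alpha\gamma_0 .
\]
By Lemma~\ref{lem:surgery}, $\alpha H_Q\ge-0.01$ and some chain is complete. By Step 1 that chain contributes $1$ to the trigger, so $S\ge1$.

Suppose that the reward at $z$ is less than $0.9$. Then $\norm{z-v}\ge c_1$ for an absolute constant $c_1>0$. Differentiate $F$ in the variable $z$ along the unit vector $(v-z)/\norm{v-z}$. The push and the reward contribute nonnegatively, since both are nonincreasing in $\norm{z-v}$. The subtracted wall also contributes nonnegatively. Indeed, it is nondecreasing in $\norm z$ and vanishes for $\norm z\le2$, and $\iprod z{v-z}<0$ when $\norm z>1$. If $\norm z\le3$, the push contributes at least $2\alpha'c_1\exp(-16)$. If $\norm z>3$, the wall contributes at least
\[
\frac{\norm z}{\sqrt{1+\norm z^2}}\cdot\frac{\norm z-1}{\norm z+1}\ge0.4 .
\]
Since $\alpha'\ge m^{-O(1)}$, both quantities exceed $\epsilon'$ for large $C$, a contradiction. So the reward is at least $0.9$. In particular $\norm z<2$, the wall vanishes, and $F\ge0.89$. This proves (b). \qed

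\subsection{Proofs of Theorem~\ref{thm:rough} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
(a) Let $p_j$ be the probability, conditional on $(f,x_0,e)$, that the conclusion of Theorem~\ref{thm:main} fails at $x_j$. Then $\E\sum_jp_j\le(N+1)4^{-m}\le2^{-m}$. Also $\Pr[\norm{x_0}>300N]\le\exp(-d/2)$. By Markov's inequality, some triple has both $\sum_jp_j\le0.01$ and $\norm{x_0}\le300N$. Fix it.

If $b_j=0$, then $g(x_j)\le0.01\Delta+0.01\cdot1.02\Delta\le0.03\Delta$. If $b_j=1$, competence gives a payoff of at least $0.89\Delta$ with probability at least $0.74$. Hence $g(x_j)\ge(0.74\cdot0.89-0.26)\Delta\ge0.39\Delta$.

(b) Apply (a) with $N=1$, $(b_0,b_1)=(0,1)$, and the largest admissible $K$, which is at least $\Lambda/(2\sqrt C)$. Then $g(x_1)-g(x_0)\ge0.36\Delta$ and $\norm{x_1-x_0}=1/K$. This gives the Lipschitz bound.

Suppose $g$ is $\ell$-weakly convex with $\ell>0$, and let $u$ be the vector from the definition at $x_1$. Since $|g|\le1$, evaluating at $x_1+u/\ell$ gives $\norm u^2/(2\ell)\le2$. Evaluating at $x_0$ then gives
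\[
0.36\Delta\le\frac{2\sqrt\ell}K+\frac\ell{2K^2}.
\]
Therefore $\ell=\Omega(K^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Running the algorithm on $f(x,\cdot)$ defines a competent adversary. Take the triple chosen in the proof of Theorem~\ref{thm:rough}(b), and the functions $f(x_0,\cdot)$ and $f(x_1,\cdot)$. By Assumption~\ref{ass}, their values, gradients and Hessians differ by at most $1/K$. Under any coupling, except with probability $1/4+p_0+p_1\le0.26$, the first run ends with value at most $0.01\Delta$ and the second with value at least $0.89\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

(a) Each step increases $f$ by at least half the squared norm of $\nabla_yf$, and the total increase is at most $2$. So some iterate is an $\epsilon$-response, and the last iterate is at least as good. By~\cite[Theorem 3]{fiez}, $T$ steps of size $1$ define a map that is $2^T$-Lipschitz and $4^{T+1}$-gradient Lipschitz. The chain rule gives the bounds on $g$.

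(b) Let $p(t)\propto(1-t^2)_+^4$ be a probability density, and let $u\in[-1,1]^d$ have density $P(u)=\prod_lp(u_l)$. Put $\xi=ru$ with $r=\epsilon/(3\sqrt d)$. Then $\norm\xi\le\epsilon/3$, so an $\epsilon/3$-response to $x+\xi$ is an $\epsilon$-response to $x$. This proves competence.

The function $\varphi(x,x')=\E f(x,\cB(x'))$ and its first two derivatives in $x$ are bounded by $1$, and
\[
g(x)=r^{-d}\int\varphi(x,x')\,P\big((x'-x)/r\big)\,dx' .
\]
The scores $s_l=p'(u_l)/p(u_l)$ are independent and centered, with variance $O(1)$. For a unit vector $a$,
\[
\frac{\partial_aP}P=\sum_la_ls_l,\qquad
\frac{\partial_a^2P}P=\Big(\sum_la_ls_l\Big)^2+\sum_la_l^2\Big(\frac{p''(u_l)}{p(u_l)}-s_l^2\Big).
\]
Hence $\int|\partial_aP|$ and $\int|\partial_a^2P|$ are $O(1)$. Differentiating under the integral gives $|\partial_ag|=O(1/r)$ and $|\partial_a^2g|=O(1/r^2)$. \qed

\section{Proofs of Results in Section~\ref{sec:construction}}\label{app:construction}

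Auxiliary notation is local to each proof.

\subsection{Proof of Lemma~\ref{lem:torus}}

\textbf{An embedding in high dimension.}
Let $\omega\in\{-1,0,1\}^d$ have independent coordinates with probabilities $\frac14,\frac12,\frac14$. Let $\Psi_0(u)$ be the function $\omega\mapsto\exp(\ii\iprod\omega u)$, viewed as an element of the finite-dimensional real Euclidean space $L^2(\omega;\mathbb C)$. For $v_1,\dots,v_k$ in the unit ball, H\"older's inequality and the sub-Gaussian moment bound give
\[
\norm{D^k\Psi_0(u)[v_1,\dots,v_k]}^2=\E\prod_{i\le k}\iprod\omega{v_i}^2=O_k(1).
\]
Also $\norm{D\Psi_0(u)v}^2=\norm v^2/2$. If $\vartheta\in[-\pi,\pi]^d$ represents $u-u'$, then
\begin{equation}\label{eq:far}
\norm{\Psi_0(u)-\Psi_0(u')}^2=2-2\prod_l\cos^2(\vartheta_l/2)\ge2-2\exp(-|u-u'|^2/4).
\end{equation}

\textbf{Reducing the dimension.}
For $k\ge0$, let $S_k$ be the set of all vectors $D^k\Psi_0(u)[v_1,\dots,v_k]$ as above. It has radius $O_k(1)$, and it is an $O_k(1)$-Lipschitz image of the product of $[-\pi,\pi]^d$ with $k$ unit balls. Its covering number at scale $t\le1$ is therefore at most $(O_k(\sqrt d)/t)^{(k+1)d}$. Dudley's entropy bound gives $\E\sup_{s\in S_k}|\iprod\xi s|=O_k(\sqrt{d\log d})$ for standard Gaussian $\xi$. The same bound holds for $S_0-S_0$.

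Let $d'=\lceil\eta^{-2}d\log d\rceil$ for a small constant $\eta\le1$. Apply Fact~\ref{fact:dev} and Markov's inequality, allowing failure probability $2^{-k-2}$ for $S_k$ and $1/4$ for $S_0-S_0$. We obtain one matrix $W$ that changes norms by at most $O_k(\eta)$ on each $S_k$, and by $O(\eta)$ on $S_0-S_0$.

Set $\Psi=W\Psi_0$. Then $\norm{D^k\Psi}=O_k(1)$ for all $k\ge0$, uniformly in $\eta$. For small $\eta$ we also have $\norm{D\Psi(u)v}\ge\norm v/2$. By Taylor's theorem, $\norm{\Psi(u)-\Psi(u')}\ge|u-u'|/4$ whenever $|u-u'|$ is below an absolute constant that does not depend on $\eta$. For all other pairs use~\eqref{eq:far}, and decrease $\eta$ once more. This gives an absolute $c>0$ with
\[
\norm{\Psi(u)-\Psi(u')}\ge c\min\{1,|u-u'|\}\qquad\text{for all }u,u'.
\]

\textbf{The retraction.}
Take $\kappa<c/6$, and suppose $\norm{w-\Psi(u)}<3\kappa$. Every minimizer $u'$ of $\frac12\norm{w-\Psi(\cdot)}^2$ has $\norm{\Psi(u')-\Psi(u)}<6\kappa$. So it lies in the open ball of radius $6\kappa/c<1$ around $u$. On this ball the Hessian of the objective is
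\[
D\Psi^\top D\Psi-\iprod{w-\Psi}{D^2\Psi}\succeq\big(\tfrac14-O(\kappa)\big)I\succeq\tfrac18I
\]
when $\kappa$ is small. The minimizer is therefore unique, and we call it $\Pi(w)$.

The same ball works for all points near $w$, and in it $\Pi(w)$ is the only solution of $D\Psi(u')^\top(w-\Psi(u'))=0$. By the implicit function theorem, $\Pi$ is $C^\infty$ on $U$. Differentiate this equation $k$ times. The result expresses $D^k\Pi$ as the inverse Hessian applied to $O_k(1)$ terms, each built from $w-\Psi$, derivatives of $\Psi$, and lower derivatives of $\Pi$. By induction, $\norm{D^k\Pi}=O_k(1)$.

Finally, set
\[
\psi(w)=\chi\big(2-\norm{w-\Psi(\Pi(w))}^2/\kappa^2\big)\,\Psi(2\Pi(w))
\]
on $U$, and $\psi=0$ elsewhere. The cutoff equals $1$ within distance $\kappa$ of $\Psi(\T^d)$ and vanishes beyond distance $\sqrt2\kappa$. Properties (a) and (b) follow. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

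All gradients are with respect to $(w,s)$. Put
\[
\nu=\frac\tau{4(C_0+2)m},\qquad\eta=(C_0+3)\nu,\qquad\gamma=\frac{\nu^2}4 .
\]
For $j=1,\dots,T+1$, define
\[
E_j=j(\eta+\nu s)-\varrho(s)-\sum_{t<j}\varrho(r_t)-\nu\varrho(r_j)-\nu\sum_{j<t\le T}\varrho(w_t),
\]
where the term $\nu\varrho(r_j)$ is absent for $j=T+1$. Thus $E_j$ holds the first $j-1$ links firmly and pulls weakly on the next one. Each $E_j$ is tame. Let $B=m^{O(1)}$ satisfy $B\ge1$ and $\norm{\nabla E_j}\le B$ everywhere, and set
\[
h=\frac1\beta\log\sum_{j=1}^{T+1}\exp(\beta E_j),\qquad\beta=\frac{12B}{\nu^2\gamma}.
\]
Then $h$ is tame. Let $J$ be a random index with $\Pr[J=j]=p_j\propto\exp(\beta E_j)$. Direct differentiation gives
\begin{equation}\label{eq:soft}
\nabla h=\sum_jp_j\nabla E_j,\qquad\partial_sh=\nu\,\E J-\varrho'(s),\qquad\partial_s^2h=\beta\nu^2\,\mathrm{Var}(J)-\varrho''(s).
\end{equation}

\textbf{Part (a).}
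We have $\max_jE_j\le h\le\max_jE_j+\log(T+1)$. Since $j\nu\le1$, we have $j\nu s-\varrho(s)\le1$. This gives the upper bound, and the bound at the origin is immediate.

Now suppose $\norm{\nabla h}\le\gamma$. Then $|\varrho'(s)|\le\nu(T+1)+\gamma\le1/2$, so $|s|\le1$ by~\eqref{eq:rho}. Suppose that $\norm{w_t}>2C_0$ for some $t$. Then $\psi$ vanishes near $w_t$. So for each $j$, the vector $-\nabla_{w_t}E_j$ equals $\nabla\varrho(w_t-u)$ or $\nu\nabla\varrho(w_t-u)$, for some $u$ with $\norm u\le C_0$. Its component along $w_t$ is at least
\[
\nu\,\frac{\norm{w_t}-C_0}{\sqrt{1+(\norm{w_t}+C_0)^2}}\ge\frac\nu4>\gamma .
\]
Averaging over $j$ contradicts $\norm{\nabla h}\le\gamma$. Hence every $\norm{w_t}\le2C_0$, and $h\ge E_1\ge-O(m)$.

\textbf{Part (b).}
Suppose $\norm{\nabla h}\le\gamma$ and $\partial_s^2h\le2$. By~\eqref{eq:soft}, $\mathrm{Var}(J)\le3/(\beta\nu^2)$. Let $j$ maximize $E_j$, and hence $p_j$. If $J'$ is an independent copy of $J$, then
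\[
2\,\mathrm{Var}(J)=\E(J-J')^2\ge\Pr[J\ne J']\ge1-p_j .
\]
Therefore
\[
\norm{\nabla E_j}\le\norm{\nabla h}+2B(1-p_j)\le\gamma+\frac{12B}{\beta\nu^2}=2\gamma .
\]

Suppose $j\le T$. The variable $w_j$ enters $E_j$ only through $\nu\varrho(r_j)$. So $\norm{\nabla\varrho(r_j)}\le2\gamma/\nu=\nu/2$, and $\varrho(r_j)\le\norm{r_j}\le\nu$ by~\eqref{eq:rho}. We always have $|\varrho(r_t)-\varrho(w_t)|\le C_0$. Hence
\[
E_{j+1}-E_j=\eta+\nu s-(1-\nu)\varrho(r_j)-\nu\big(\varrho(r_{j+1})-\varrho(w_{j+1})\big)\ge\eta-2\nu-C_0\nu>0,
\]
where the last bracket is absent if $j=T$. This contradicts the choice of $j$.

So $j=T+1$. The inequality $E_{T+1}\ge E_1$ now gives
\[
V\le T(\eta+\nu)+\nu(V+TC_0).
\]
Thus $(1-\nu)V\le2T(C_0+2)\nu\le\tau/2$, and $V\le\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Let $k$ be a sufficiently large constant multiple of $m$, and draw $\Gamma$ from Fact~\ref{fact:brouwer}. For $u\in\R^k$, let $\bar u$ be its coordinatewise projection onto $[0,1]^k$.

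\textbf{Smoothing $\Gamma$ with few queries.}
Let $\ell=\epsilon_0/(2\lambda)$ and $\ell'=\ell/(k+1)$. Consider the $k+1$ cubical grids of mesh $\ell$ shifted by $i\ell'(1,\dots,1)$, for $i=0,\dots,k$. Let $\omega:\R\to[0,1]$ be tame and $\ell$-periodic, equal to $0$ within distance $\ell'/4$ of $\ell\mathbb Z$ and equal to $1$ at distance at least $\ell'/2$. Put $\omega_i(u)=\prod_l\omega(u_l-i\ell')$. Each coordinate of $u$ is at distance less than $\ell'/2$ from the hyperplanes of at most one grid. There are $k$ coordinates and $k+1$ grids, so $\omega_i(u)=1$ for some $i$.

Let $u^{(i)}$ be the center of a cell of grid $i$ containing $u$, and define
\[
\tG(u)=\frac{\sum_i\omega_i(u)\,\Gamma\big(\overline{u^{(i)}}\big)}{\sum_i\omega_i(u)}\in[0,1]^k .
\]
Since $\omega_i$ vanishes near the cell boundaries of grid $i$, the map $\tG$ is bounded tame. Its value and all its derivatives at a point are determined by $k+1$ evaluations of $\Gamma$. Moreover $\norm{\tG(u)-\Gamma(\bar u)}_\infty\le\epsilon_0/2$. Call $u$ a \emph{solution} if $\norm{\tG(u)-u}_\infty\le\epsilon_0/2$. For a solution we also have $\norm{\tG(u)-\bar u}_\infty\le\epsilon_0/2$, and hence $\norm{\Gamma(\bar u)-\bar u}_\infty\le\epsilon_0$.

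\textbf{The function $Q$.}
We adapt the gadget of~\cite{bc,bcch}. Fix a constant integer $M\ge\max\{2,4/\epsilon_0\}$, and let $\theta=1/M$. Let $P=k^{O(1)}$ be an integer chosen below. A \emph{gate} is a pair $v=(l,i)\in[k]\times[M]$. It has variables $a_{vj},u_{vj}\in\R^k$ for $j=-P,\dots,P$, and we write $a_v=(a_{vj})_j$ and $u_v=(u_{vj})_j$. Define the gate outputs, a vector $z\in[0,1]^k$, and the gate inputs by
\[
o_v=\chi(2\norm{a_v}^2-1),\qquad z_l=\frac1M\sum_{i=1}^Mo_{(l,i)},\qquad\iota_{(l,i)}=\chi\big(M\tG_l(z)-i+1\big).
\]
With $\chi_v=\chi(2-\norm{a_v}^2)$, put
\[
L_v=\chi_v\sum_j\iprod{a_{vj}}{\tG(u_{vj})},\qquad
Q=\sum_v\Big(\chi_v\sum_j\frac j{2M}\norm{a_{vj}}^2-\iota_vL_v\Big).
\]
The cutoffs $\chi_v$ make $Q$ bounded tame. The vectors $a$ and $u$ have dimension $n=k^2M(2P+1)$. Under the orthogonal change of variables $a=(p+q)/\sqrt2$, $u=(p-q)/\sqrt2$, the function in the lemma becomes $G=\iprod au+Q$.

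\textbf{Every near-critical point contains a solution.}
Suppose $\norm{\nabla G}\le1/M$, and suppose that no $u_{vj}$ is a solution. We claim that $o_v=\iota_v$ whenever $\iota_v\in\{0,1\}$.

The inputs depend only on $a$. So if $\iota_v=0$, then $\nabla_{u_v}G=a_v$. Hence $\norm{a_v}\le1/2$ and $o_v=0$.

Next let $\iota_v=1$, and suppose $\norm{a_v}<1$. Then $\chi_v=1$ nearby. Every input depends on $a_v$ only through $\norm{a_v}^2$, so for every $j$,
\[
\nabla_{a_{vj}}G=u_{vj}-\tG(u_{vj})+\Big(\frac jM-\mu_v\Big)a_{vj},\qquad
\mu_v=2\sum_{v'}L_{v'}\frac{\partial\iota_{v'}}{\partial\norm{a_v}^2}.
\]
The scalar $\mu_v$ does not depend on $j$. By Cauchy--Schwarz, $|L_{v'}|\le\sqrt{2k(2P+1)}$. The number of gates and the displayed derivatives of the inputs are bounded by $k^{O(1)}$, independently of $P$. Hence $|\mu_v|\le k^{O(1)}\sqrt P$, and we choose $P=k^{O(1)}$ so that this is at most $P/M$. Then some $j$ has $|j/M-\mu_v|\le1/M$. For that $j$,
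\[
\norm{u_{vj}-\tG(u_{vj})}\le2/M\le\epsilon_0/2,
\]
contrary to our assumption. So $\norm{a_v}\ge1$ and $o_v=1$. This proves the claim.

Now $\iota_{(l,i)}=1$ for $i\le M\tG_l(z)$, and $\iota_{(l,i)}=0$ for $i\ge M\tG_l(z)+1$. By the claim, $\lfloor M\tG_l(z)\rfloor\le Mz_l\le\lceil M\tG_l(z)\rceil$ for each $l$. Thus $z$ is a solution.

\textbf{Counting queries.}
A query to $Q$ can be answered with $k^{O(1)}$ evaluations of $\Gamma$. The same evaluations show whether $z$ or some $u_{vj}$ is a solution. Our choice of $k$ gives $(2^m+1)k^{O(1)}\le2^{c_0k}$ and $2^{-c_0k}\le8^{-m}$. Fact~\ref{fact:brouwer} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:surgery}}

The map $\zeta$ is tame, and both $Q$ and $X=\prod_i\chi(c_i-1)$ are bounded tame. So there is $B=m^{O(1)}$, at least $1$ and independent of $\delta\in(0,1]$, such that everywhere
\[
|H_Q-H|\le B\delta^2,\qquad\norm{\nabla_\bw(H_Q-H)}\le B\delta .
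\]
Take $\delta\le\gamma/(2B)$, to be decreased once more below, and let $\gamma_0=\theta\delta/2$.

Suppose $\norm{\nabla_\bw H_Q}\le\gamma_0$. Then
\begin{equation}\label{eq:small}
\norm{\nabla_\bw H}\le2B\delta\le\gamma .
\end{equation}
So Lemma~\ref{lem:chain} applies to every chain, and $\norm a\le4B\delta\le1$ by~\eqref{eq:rho}. Together with Lemma~\ref{lem:chain}(a) and $|H_Q-H|\le1$, this gives all the bounds in part (a).

For part (b), suppose in addition that no chain is complete. By Lemma~\ref{lem:chain}(b), every $c_i>2$. So in a neighborhood of the point, $X=1$ and $\zeta_i=c_i^{-1/2}\partial_{s^i}h_i$ for $i\le n$. By~\eqref{eq:small},
\[
\partial_{s^i}\zeta_i=\sqrt{c_i}-\tfrac12c_i^{-3/2}\,(\partial_{s^i}^3h_i)(\partial_{s^i}h_i)=\sqrt{c_i}+O(m^{O(1)}\delta).
\]
No other coordinate of $\zeta$ depends on $s^i$. Therefore
\[
\partial_{s^i}H_Q=\sqrt{c_i}\,\zeta_i+\delta\,\partial_{p_i}Q(\zeta/\delta)\,\partial_{s^i}\zeta_i
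=\delta\sqrt{c_i}\;\partial_{p_i}G(\zeta/\delta)+O(m^{O(1)}\delta^2).
\]
Similarly, $\nabla\varrho(a)=a+O(\norm a^3)$ gives
\[
\nabla_aH_Q=-\nabla\varrho(a)+\delta\,\nabla_qQ(\zeta/\delta)=\delta\,\nabla_qG(\zeta/\delta)+O(m^{O(1)}\delta^3).
\]
The polynomial factors in these error terms do not depend on $\delta$. Since $\sqrt{c_i}\ge1$, we conclude that
\[
\norm{\nabla G(\zeta/\delta)}\le\frac{\gamma_0}\delta+m^{O(1)}\delta=\frac\theta2+m^{O(1)}\delta .
\]
This is at most $\theta$ when $\delta$ is a sufficiently small inverse polynomial in $m$. For such a $\delta$, the function $H_Q$ is tame. \qed

\end{document}
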